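\documentclass[11pt]{article}
\usepackage{amsmath,amssymb,amsthm,mathrsfs}
\usepackage[margin=1in]{geometry}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{remark}[theorem]{Remark}
\newcommand{\C}{\mathbb C}
\newcommand{\E}{\mathbb E}
\newcommand{\PP}{\mathbb P}
\newcommand{\cZ}{\mathcal Z}
\newcommand{\cF}{\mathcal F}
\newcommand{\cB}{\mathcal B}
\newcommand{\fA}{\mathfrak A}
\newcommand{\Xf}{X_{\mathrm{fr}}}
\newcommand{\one}{\mathbf 1}
\newcommand{\eps}{\varepsilon}
\DeclareMathOperator{\spec}{sp}
\DeclareMathOperator{\tr}{tr}
\DeclareMathOperator{\Tr}{Tr}
\DeclareMathOperator*{\esssup}{ess\,sup}

\title{A spectral transfer principle between the classical\\ and the free Poisson chaos}
\author{Claude}
\date{Autonomous unpublished manuscript}

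\begin{document}
\maketitle

\begin{abstract}
Bourguin and Peccati showed that classical and free multiple Poisson integrals of the same scalar kernels need not have corresponding limits. We prove that a transfer principle holds, in every order, for matrix-valued kernels whose planar flattenings are bounded and whose non-planar flattenings and crossing contractions are small outside sufficiently thin sets. For such kernels the classical integral has approximately the moments of the free one and, with high probability, no eigenvalue far from its spectrum. The estimates are non-asymptotic and the jumps need not be small. The same proof extends the intrinsic freeness of Gaussian matrices to Wiener chaos of arbitrary order, under the analogous assumption. We verify the assumption for chains of delocalized kernels, and for a rank-one lifting of any scalar kernel with bounded mixed norms and a support that is not too large. The fourth moment theorem for free Poisson limits thereby transfers to these lifted classical integrals.
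\end{abstract}

\section{Introduction and background}

\subsection{Overview}

Let $\hat N$ be a centered free Poisson measure on $\mathbb R_+$, generating a von Neumann algebra $\mathscr A$ with faithful tracial state $\varphi$. Write $I_q^{\hat N}$ for the associated multiple integral of order $q$. The fourth moment theorem of Nualart and Peccati \cite{NP} was carried over to Wigner integrals in \cite{KNPS} and to free Poisson integrals in \cite{BP}. For free Poisson limits, the following is known.

\begin{theorem}[Bourguin \cite{B}]\label{th:B}
Let $Z(\lambda)$ be a centered free Poisson variable of rate $\lambda>0$. Let $(h_n)\subset L^2(\mathbb R_+^q)$ be mirror symmetric and tamed in the sense of \cite[Definition 2.1]{B}, with $\|h_n\|^2=\lambda$. Then $F_n=I_q^{\hat N}(h_n)$ converges in moments to $Z(\lambda)$ if and only if $\varphi(F_n^4)-2\varphi(F_n^3)\to2\lambda^2-\lambda$.
\end{theorem}

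A recurring question in these works is whether such statements can be transferred from one kind of chaos to another. Central limit theorems pass between the Wiener and Wigner chaoses when the kernels are fully symmetric \cite{KNPS}. There is also a transfer, depending on the parity of $q$, from the free Poisson chaos to the Wigner chaos \cite{B}. Between the \emph{classical} and the \emph{free} Poisson chaos, however, the expected principle is false \cite{BP}.

The aim of this paper is to obtain such a principle for kernels with values in large matrices. In this setting the free integral describes both the eigenvalue distribution of the classical integral and the location of all its eigenvalues.

Let $(\cZ,\mu)$ be a standard Borel space with a finite atomless measure. Let $\eta$ and $\hat N$ be a classical and a centered free Poisson measure with control $\mu$, and let $I_k^\eta$ denote the compensated multiple integral. Fix $q,d\ge1$ and a family $f=(f_0,\dots,f_q)$ of bounded kernels $f_k:\cZ^k\to M_d(\C)$. We assume that they are mirror symmetric, that is, $f_k(x_1,\dots,x_k)^*=f_k(x_k,\dots,x_1)$. Integrating entry by entry, we obtain a Hermitian random matrix and a self-adjoint operator:
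\[
X=\sum_{k=0}^qI_k^\eta(f_k),\qquad
\Xf=\sum_{k=0}^qI_k^{\hat N}(f_k)\in M_d(\C)\otimes\mathscr A .
\]
Throughout, $\Lambda\ge2$ is a bound for $\mu(\cZ)$ and for all the operator norms $\|f_k(x)\|$. Put
\[
H=L^2(\mu),\qquad E_k=\C^d\otimes H^{\otimes k},\qquad \cF=\bigoplus_{k\ge0}E_k .
\]
Let $P_k$ be the projection of $\cF$ onto $E_k$. The operator $\Xf$ acts on $\cF$ (see Section \ref{ss:free}), and $\fA$ denotes the unital $C^*$-algebra generated by $\Xf$ and the $P_k$. We write $1_e$ for the identity of $H^{\otimes e}$, and omit $e$ when the context determines it. For a permutation $\pi$, we set $(U_\pi\xi)(x_1,\dots,x_r)=\xi(x_{\pi(1)},\dots,x_{\pi(r)})$.

\begin{definition}\label{def}
\begin{enumerate}
\item[(a)] Label each variable of $f_k$ by $+$, $0$ or $-$. The \emph{outputs} $x_{\rm out}$ are the variables labelled $+$ or $0$, in increasing order of index. The \emph{inputs} $x_{\rm in}$ are those labelled $0$ or $-$, in decreasing order of index. The associated \emph{flattening} is the operator
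\[
(S\xi)(x_{\rm out})=\int f_k(x_1,\dots,x_k)\,\xi(x_{\rm in})\prod_{i\text{ labelled }-}\mu(dx_i).
\]
It is \emph{planar} if the labels read $+\cdots+-\cdots-$ or $+\cdots+0-\cdots-$, where either run may be empty.

\item[(b)] Let $S_1,S_2$ be planar flattenings with $j_1,j_2$ outputs, and let $0\le b_i<j_i$. A \emph{crossing contraction} is an operator
\begin{equation}\label{cross}
(S_1\otimes1)^*(M\otimes U_\pi)(S_2\otimes1),
\end{equation}
where $M\in P_{b_1}\fA P_{b_2}$ has norm at most one, and $\pi$ is a permutation of $r\ge\max_i(j_i-b_i)$ letters with $\pi(1)\ne1$.

\item[(c)] A symmetric measurable set $\cB\subset\cZ^2$ is \emph{$\beta$-thin} if all its sections have measure at most $\beta$. A function in $E_k$ is \emph{$\cB$-good} if it vanishes whenever $(x_i,x_j)\in\cB$ for some $i\ne j$. An operator defined on $E_k$ is \emph{$(\delta,\beta)$-negligible} if, for some $\beta$-thin set $\cB$, its restriction to the $\cB$-good functions has norm at most $\delta$.

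\item[(d)] The family $f$ is \emph{$(\delta,\beta)$-planar} if its planar flattenings have norm at most one, and each non-planar flattening and each crossing contraction is $(\delta,\beta)$-negligible.
\end{enumerate}
\end{definition}

The planar flattenings are the arc and star contractions with $f$ that appear in the free product formula, and the bound on them is a normalization. In (d), the thin set may depend on the operator. In applications one does not compute $\fA$: one treats all contractions $M$, or all those which respect a symmetry of $f$. Our main result is the following.

\begin{theorem}\label{th:main}
Let $f$ be $(\delta,\beta)$-planar, with $\delta\le1$.
\begin{enumerate}
\item[(i)] There is a constant $C$, depending only on $q$, such that if $0<\eps\le\frac12$ and $\delta\le\eps^C$, then
\[
\PP\bigl(\spec(X)\not\subset\spec(\Xf)+[-\eps,\eps]\bigr)\le d\,\bigl(e^{-1/\eps}+(\Lambda/\eps)^C\beta\bigr).
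\]
\item[(ii)] Let $m\ge1$, and expand $\Xf^m=\sum_kI_k^{\hat N}(g_k)$ by the free product formula. There is a constant $C'$, depending only on $q$ and $m$, such that for every unit vector $w\in\C^d$,
\[
\Bigl\|\Bigl(X^m-\sum_kI_k^\eta(g_k)\Bigr)w\Bigr\|_{L^2(\PP)}\le C'\bigl(\delta+\Lambda^{C'}\sqrt\beta\bigr).
\]
In particular, $\|\E X^m-(\mathrm{id}\otimes\varphi)(\Xf^m)\|$ satisfies the same bound.
\item[(iii)] Both statements hold, with $\beta=0$, when $X$ and $\Xf$ are the Wiener and Wigner integrals of square-integrable mirror-symmetric kernels. In that case the label $0$ is omitted from Definition \ref{def}, and $\Lambda$ plays no role.
\end{enumerate}
\end{theorem}

\begin{remark}
Taking $\eps=(\log d)^{-2}$ shows that $\delta$ only has to be smaller than a negative power of $\log d$. The thin sets are what allows large jumps. Indeed, for $q=1$ one crossing contraction is $\xi(x,y)\mapsto f_1(x)f_1(y)\xi(y,x)$. Its norm is $\|f_1\|_\infty^2$, because $f_1(x)$ and $f_1(y)$ can be arbitrarily close. The phenomenon is a high-dimensional one: for $d=1$, the map $\xi\mapsto\langle f_q,\xi\rangle f_q$ is a crossing contraction. We do not claim that the hypothesis is necessary or that the reverse inclusion holds, and we have not optimized $C$.
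\end{remark}

We now give three settings in which the hypothesis becomes explicit. In the Gaussian case, the crossing contractions are controlled by partial traces.

\begin{corollary}\label{co:gauss}
Let $X$ and $\Xf$ be as in Theorem \ref{th:main}(iii), with planar flattenings of norm at most one. For $1\le b\le q$, let $\Delta_b$ be a positive trace-class operator on $E_b$ such that $SS^*\le\Delta_b\otimes1$ for each planar flattening $S$ with at least $b$ outputs. Put $v^2=\max_b\|\Tr_{E_{b-1}}\Delta_b\|$. If $0<\eps\le\frac12$, and if $v^2$ and the norms of the non-planar flattenings are at most $\eps^C$, then
\[
\PP\bigl(\spec(X)\not\subset\spec(\Xf)+[-\eps,\eps]\bigr)\le d\,e^{-1/\eps}.
\]
\end{corollary}

For $q=1$, all flattenings are planar and one may take $\Delta_1=SS^*$. Then $v^2$ is the norm of the covariance matrix of the entries of $X$, which is the parameter in the intrinsic freeness theorem of Bandeira, Boedihardjo and van Handel \cite{BBH}. In that case their bound is quantitatively much better than ours.

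We return to Poisson measures. A map $u$ from $\cZ$ to the unit ball of a Hilbert space is \emph{$(\delta,\beta)$-spread} if, for every unit vector $h$,
\[
\int|\langle h,u(x)\rangle|^2\mu(dx)\le1,\qquad \mu\{x:|\langle h,u(x)\rangle|>\delta\|u(x)\|\}\le\beta .
\]
A \emph{link} is a function $K:\cZ^2\to\C$, bounded by one, such that $x\mapsto K(x,\cdot)$ and $x\mapsto K(\cdot,x)$ are $(\delta,\beta)$-spread in $H$, and all sections of $\{|K|>\delta\}$ have measure at most $\beta$. A \emph{$(\delta,\beta)$-chain} is a kernel
\begin{equation}\label{chain}
u(x_1)K_1(x_1,x_2)\cdots K_{k-1}(x_{k-1},x_k)u'(x_k)^*,
\end{equation}
where the $K_i$ are links and $u,u'$ are $(\delta,\beta)$-spread in $\C^d$.

\begin{corollary}\label{co:chain}
Suppose that $\|f_0\|\le1$ and that each of $f_1,\dots,f_q$ is a convex combination of at most $\ell$ kernels that are $(\delta,\beta)$-chains. Then $f$ is $(\delta+\Lambda^q\sqrt{2\beta},\,2\ell^2\beta)$-planar.
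\end{corollary}

Chains of order one give matrices of sample covariance type. Longer chains give compensated sums over self-avoiding paths through the sample. No smoothness or invariance is asked of the links, and they need not be inner products of bounded feature vectors.

Our last result transfers statements about \emph{scalar} kernels. Let $\cZ=[0,\tau]\times\mathbb S$, where $\mathbb S$ is the unit sphere of $\C^d$. Let $\mu$ be the product of Lebesgue measure and the uniform measure of total mass $d$. The \emph{lifting} of $h:[0,\tau]^k\to\C$ is
\[
h^\sharp\bigl((t_1,u_1),\dots,(t_k,u_k)\bigr)=h(t_1,\dots,t_k)\,u_1u_1^*\cdots u_ku_k^* .
\]
We write $\tr=d^{-1}\Tr$, and we define the mixed norm
\[
\|h\|_{\rm mix}^2=\max_{A\subset\{1,\dots,k\}}\ \esssup_{t_A}\int|h|^2\,dt_{A^c}.
\]

\begin{theorem}\label{th:lift}
There are $c>0$ and $d_0$, depending only on $q$, with the following property. Let $d\ge d_0$ and $1\le\tau\le\exp(d^{1/3})$. For $0\le k\le q$, let $h_k$ be mirror symmetric on $[0,\tau]^k$, with $\|h_k\|_{\rm mix}\le1$. Put $F=\sum_kI_k^{\hat N}(h_k)$ and $X=\sum_kI_k^\eta(h_k^\sharp)$. Then:
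\begin{enumerate}
\item[(i)] $\spec(X)\subset\spec(F)+[-d^{-c},d^{-c}]$ with probability at least $1-\exp(-d^c/2)$;
\item[(ii)] $\E|\tr X^m-\varphi(F^m)|^2\le C(q,m)\,d^{-1/2}$ for every $m\ge1$.
\end{enumerate}
\end{theorem}

\begin{remark}
For fixed kernels, it follows that $\spec(X)$ converges in probability to $\spec(F)$ in Hausdorff distance. The estimates are uniform in the kernels, so they also apply along sequences. Take $(h_n)$ as in Theorem \ref{th:B}, with bounded mixed norms and supports in $[0,\tau_n]^q$. Choose $d_n\to\infty$ with $1\le\tau_n\le\exp(d_n^{1/3})$, and put $X_n=I_q^\eta(h_n^\sharp)$. Then $\tr X_n^m\to\varphi(Z(\lambda)^m)$ in $L^2(\PP)$ for all $m$ if and only if
\[
\E\tr X_n^4-2\,\E\tr X_n^3\longrightarrow2\lambda^2-\lambda .
\]
\end{remark}

Let us describe the closest earlier work on random matrices. Spectral inclusion in a free model goes back to Haagerup and Thorbj{\o}rnsen \cite{HT}. It was established for general Gaussian matrices in \cite{BBH,BCSH}, and for sums of small independent matrices in \cite{BH}. There the model is semicircular, and polynomials in a fixed number of such matrices are reached by linearization. Our kernels need not be polynomials in a bounded number of first-order kernels, and their star contractions need not be small.

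Flattenings bound the norm of a general matrix chaos up to constant or logarithmic factors \cite{HP,BLNH}. Our crossing contractions are higher-order relatives of Tropp's alignment parameter \cite{T}. The first-order case of the lifting is the matrix model of Benaych-Georges \cite{BG} and Cabanal-Duvillard \cite{CD}. Related results are in \cite{Bo,CT} for sample covariance matrices, and in \cite{FM,KNH} for inner-product kernel matrices. To our knowledge, spectral inclusion in the free Poisson chaos of arbitrary order has not been obtained before.

The proof compares operators on the symmetric and the full Fock space. Fock space operators are also used for matrix concentration in the recent work \cite{BKNPW}. We express a gap in $\spec(\Xf)$ as a sum-of-squares identity of bounded depth, and show that this identity remains approximately true on the classical space. The identity is a noncommutative Fej\'er--Riesz factorization in the spirit of Popescu \cite{P} and McCullough \cite{M}, built from Schur complements as in Dritschel \cite{D}. The main point is that the factor inherits the smallness of the crossing contractions.

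\subsection{Plan}

Section \ref{s:pre} writes the two product formulas in operator form. Section \ref{s:main} contains the proofs of the results stated above. They rely on four lemmas, which are proved in Section \ref{s:aux}.

\section{Preliminaries}\label{s:pre}

Unless stated otherwise, $C$ and $c$ denote positive constants that depend only on $q$ and may change from line to line. We put $L=(q+1)^2+2$ and $\rho=\Lambda^q\sqrt\beta$. In the Gaussian case, $\rho=0$.

\subsection{The free Poisson algebra and local operators}\label{ss:free}

For $V:E_k\to E_j$, let $\widehat V=\bigoplus_{e\ge0}V\otimes1_e$, viewed as an operator on $\cF$ that vanishes on $E_0,\dots,E_{k-1}$. Multiple integrals identify $\cF$ with $\C^d\otimes L^2(\mathscr A,\varphi)$. The free product formula (see \cite{BP} or \cite[Section 2.2]{B}) says that left multiplication by $\Xf$ is
\begin{equation}\label{freeprod}
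\Xf=\sum_{S\text{ planar}}\widehat S .
\end{equation}
There are $(q+1)^2$ planar flattenings, so our normalization gives $\|\Xf\|\le L-2$.

An operator $V$ on $\cF$ is \emph{local of depth $p$} if $V=\sum_{j,k\le p}\widehat V_{jk}$ for some bounded operators $V_{jk}:E_k\to E_j$, called its \emph{components}. Local operators form a $*$-algebra, and depths add under multiplication. The components are determined by the rows $V_j=P_jV$ through
\begin{equation}\label{comp}
V_{jk}=(V_j-V_{j-1}\otimes1_1)P_k,\qquad V_{-1}=0 .
\end{equation}
In particular, $\|V_{jk}\|\le2\|V\|$. Here and below, we identify $\cF\otimes H^{\otimes s}$ with the range of $Q_s=\sum_{k\ge s}P_k$, and we extend operators on this subspace by zero.

The next definition records that each output variable of an operator is produced by a planar flattening of $f$.

\begin{definition}
A contraction $F:E_k\to E_l$ is \emph{regular} if
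\[
\|\one_\cB(x_i,x_j)(F\otimes1_e)\xi\|\le\rho\|\xi\|
\]
for all $e\ge0$, all $i\ne j$, every $\beta$-thin set $\cB$ and every $\cB$-good $\xi\in E_{k+e}$.

A local operator is \emph{$(\omega,N)$-anchored} if the following holds for each component $V:E_k\to E_j$ and each $0\le a<j$. The operator $V$ is a linear combination, with at most $N$ terms and coefficients of total modulus at most $\omega$, of operators
\begin{equation}\label{anch}
(M\otimes1_{j-a})(S\otimes1)F .
\end{equation}
Here $M\in P_a\fA P_b$ is a contraction for some $b$, the operator $S$ is a planar flattening with more than $b$ outputs, and $F$ is regular.
\end{definition}

\subsection{The classical Poisson space}

We use the standard calculus on Poisson space; see \cite{La}. Every $\psi\in L^2(\PP;\C^d)$ has an expansion $\sum_mI_m^\eta(\psi_m)$ with symmetric kernels $\psi_m\in E_m$. We say that $\psi$ has \emph{degree at most $n$} if $\psi_m=0$ for $m>n$, and that $\psi$ is \emph{$\cB$-good} if all the $\psi_m$ are.

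Let $D$ be the Malliavin derivative and $D^*$ its adjoint. For $V:E_k\to E_j$, put $\Gamma(V)=D^{*j}VD^k$ on vectors of finite degree. Explicitly,
\begin{equation}\label{Gamma}
\Gamma(V)I_m^\eta(\psi_m)=\frac{m!}{(m-k)!}\,I^\eta_{m-k+j}\bigl((V\otimes1_{m-k})\psi_m\bigr)
\end{equation}
for $m\ge k$, and the result is zero for $m<k$. If $\psi$ has degree at most $n$, then
\begin{equation}\label{Gbound}
\|\Gamma(V)\psi\|\le(n+j)^{(j+k)/2}\|V\|\,\|\psi\| .
\end{equation}
If $\psi$ is also $\cB$-good, then $\|V\|$ may be replaced in \eqref{Gbound} by the norm of $V$ on $\cB$-good functions. We extend $\Gamma$ to local operators by summing over components. This map is linear and unital, and it preserves formal adjoints.

The product formula for classical Poisson integrals reads
\begin{equation}\label{clprod}
X\psi=\sum_{S}\Gamma(S)\psi=\Gamma(\Xf)\psi+\sum_{S\text{ non-planar}}\Gamma(S)\psi .
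\end{equation}
Indeed, the variables labelled $-$ are identified with variables of $\psi_m$ and integrated, while those labelled $0$ are identified and not integrated. Multiplication by $X$ is self-adjoint on $L^2(\PP;\C^d)$, hence closed. By \eqref{Gbound}, formula \eqref{clprod} therefore extends from bounded kernels $\psi_m$ to all $\psi$ of finite degree.

Iterating the commutation relation between $D$ and $D^*$ gives Wick's formula: for $V_i:E_{k_i}\to E_{j_i}$,
\begin{equation}\label{wick}
\Gamma(V_1)^*\Gamma(V_2)=\sum_{\mathfrak m}\Gamma\bigl((V_1\otimes1_{j_2-|\mathfrak m|})^*\,U_{\pi(\mathfrak m)}\,(V_2\otimes1_{j_1-|\mathfrak m|})\bigr).
\end{equation}
The sum runs over the partial matchings $\mathfrak m$ between the outputs of $V_1$ and those of $V_2$. The permutation $\pi(\mathfrak m)$ identifies matched outputs, and it identifies the unmatched outputs on each side with the added variables on the other side. The \emph{nested} matching $\{(i,i):i\le j_1\wedge j_2\}$ contributes $\Gamma(\widehat V_1^*\widehat V_2)$.

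Formulas \eqref{freeprod} and \eqref{Gamma}--\eqref{wick} also hold for Wigner and Wiener integrals, with the label $0$ omitted.

Finally, the Cauchy--Schwarz inequality shows that any flattening $S$ of an operator-valued kernel $g$ satisfies
\begin{equation}\label{HS}
\|S\|^2\le\esssup\int\|g\|^2 .
\end{equation}
The supremum is over the variables labelled $0$, and the integral is over the others.

\section{Proof of the main results}\label{s:main}

\subsection{Proof of Theorem \ref{th:main}}

Steps 1--3 prove (i), and Step 4 proves (ii). The same argument proves (iii), in which case all vectors are good and $\rho=0$.

\medskip
\emph{Step 1: transfer of positivity.} Let $n\ge2$ and $\delta>0$. Let $p$, $\gamma$ and $Y$ be as in Lemma \ref{le:factor}(b). Take the union of the thin sets of the non-planar flattenings and of those given by Lemma \ref{le:mult} for the pairs $(\Xf,\Xf)$ and $(Y,Y)$. This union is $\gamma^{-C}\delta^{-2}\beta$-thin.

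Let $\psi$ be a unit vector of degree at most $n$ that is good for this set. Up to errors bounded by $(n/\gamma)^C(\delta+\rho)$, we have
\[
\langle\psi,p(X)\psi\rangle\approx\langle\psi,\Gamma(p(\Xf))\psi\rangle\approx\langle\psi,\Gamma(Y^*Y)\psi\rangle\approx\|\Gamma(Y)\psi\|^2 .
\]
For the first relation, write $\langle\psi,X^2\psi\rangle=\|X\psi\|^2$ and use \eqref{clprod}, \eqref{Gbound} and Lemma \ref{le:mult}. The second follows from \eqref{Gbound}, because $p(\Xf)-Y^*Y$ has depth $4q$ and norm at most $C\delta$. The third is Lemma \ref{le:mult}. Hence
\begin{equation}\label{pos}
\langle\psi,p(X)\psi\rangle\ge-(n/\gamma)^C(\delta+\rho).
\end{equation}

\emph{Step 2: a compression of $X$.} Replacing $\eps$ by a fixed power of itself only changes the constant in (i), so we may assume that $\eps$ is small in terms of $q$. Fix $z\in[-L-1,L+1]$ at distance at least $\eps$ from $\spec(\Xf)$. Apply Step 1 with $n=\lceil\eps^{-4}\rceil$ and $\gamma=\eps^2/2$ to the two polynomials
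\[
(L-1)^2-x^2\qquad\text{and}\qquad(x-z)^2-\eps^2/2 .
\]
The error in \eqref{pos} is at most $\eps^{-C_1}(\delta+\rho)$, with $C_1=C_1(q)$. Increasing $\delta$ weakens the hypothesis, so we may take $\delta=\eps^{C_1+3}$. The union $\cB$ of the two resulting sets is then $\eps^{-C}\beta$-thin.

Let $\mathcal K$ be the closed space of $\cB$-good vectors of degree at most $n$, and let $\tilde X$ be the compression of $X$ to $\mathcal K$. It raises degrees by at most $q$. By Lemma \ref{le:leak}(b), there is $C_2\ge C_1$ such that
\begin{equation}\label{leak}
\|(X-\tilde X)\psi\|\le\kappa\|\psi\|,\qquad\kappa=\eps^{-C_2}\rho,
\end{equation}
for all $\psi\in\mathcal K$ of degree at most $n-q$. We may assume that $\kappa\le\eps^3$. Otherwise $(\Lambda/\eps)^C\beta\ge1$ for a suitable $C$, and there is nothing to prove.

The error in \eqref{pos} is now at most $2\eps^3$. The first polynomial gives $\|X\psi\|\le L\|\psi\|$ on $\mathcal K$, so $\|\tilde X\|\le L$. The second, together with \eqref{leak}, gives
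\begin{equation}\label{gap}
\|(z-\tilde X)\psi\|\ge\tfrac\eps2\|\psi\|\qquad\text{for $\psi\in\mathcal K$ of degree at most $n-q$.}
\end{equation}

Let $w\in\C^d$ be a unit vector, viewed as a constant element of $\mathcal K$. Put
\[
\Theta=1-\frac{(z-\tilde X)^2}{(2L+1)^2},\qquad\theta=\frac{\eps^2}{4(2L+1)^2}.
\]
Then $0\le\Theta\le1$. As long as $2qk\le n-q$, inequality \eqref{gap} yields
\[
\|\Theta^{k+1}w\|^2\le\langle\Theta^kw,\Theta^{k+1}w\rangle\le(1-\theta)\|\Theta^kw\|^2 .
\]
On the spectral subspace of $\tilde X$ for $[z-\eps/4,z+\eps/4]$, we have $\Theta^2\ge1-\theta/2$. Taking $k=\lfloor n/(2q)\rfloor$, we obtain
\begin{equation}\label{small}
\|\one_{[z-\eps/4,z+\eps/4]}(\tilde X)w\|^2\le\Bigl(\frac{1-\theta}{1-\theta/2}\Bigr)^k\le e^{-c/\eps^2}.
\end{equation}

\emph{Step 3: return to $X$.} For $|t|\le\eps^{-3}$, the part of $e^{it\tilde X}w$ in the chaoses of order greater than $n-q$ has norm at most
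\[
\sum_{k>n/q-1}\frac{(L|t|)^k}{k!}\le e^{-1/\eps^2}.
\]
On this part $X-\tilde X$ has norm at most $L$, and on the remaining part we use \eqref{leak}. Duhamel's formula gives
\begin{equation}\label{duh}
\|e^{itX}w-e^{it\tilde X}w\|\le\eps^{-3}\bigl(\kappa+Le^{-1/\eps^2}\bigr),\qquad|t|\le\eps^{-3}.
\end{equation}

For an interval $J$ of length at most $2L+2$, let $g_J$ be the convolution of $\one_J$ with the centered Gaussian density of variance $\eps^4$. Its Fourier transform is bounded by $Ce^{-\eps^4t^2/2}$. By Fourier inversion and \eqref{duh},
\[
\|g_J(X)w-g_J(\tilde X)w\|\le\eps^{-C}\bigl(\kappa+e^{-c/\eps^2}\bigr).
\]

First take $J=[z-\eps/8,z+\eps/8]$. Then $g_J\ge\frac13$ on $J$, and $g_J\le e^{-c/\eps^2}$ outside $[z-\eps/4,z+\eps/4]$. By \eqref{small},
\begin{equation}\label{count}
\|\one_J(X)w\|^2\le\eps^{-C}\bigl(\kappa^2+e^{-c/\eps^2}\bigr).
\end{equation}
Next take $J=[-L-1,L+1]$. Then $1-g_J\ge\frac13$ outside $J$, and $1-g_J\le e^{-c/\eps^2}$ on $\spec(\tilde X)$. So the bound in \eqref{count} holds for $\|\one_{\mathbb R\setminus J}(X)w\|^2$ as well.

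Summing these squared norms over an orthonormal basis of $\C^d$ gives the expected number of eigenvalues of $X$ in the corresponding set. The admissible points $z$ are covered by at most $C/\eps$ intervals of radius $\eps/8$ centered at such points. The probability in (i) is therefore at most
\[
d\,\eps^{-C}\bigl(\Lambda^{2q}\beta+e^{-c/\eps^2}\bigr).
\]
Since $\eps$ is small, this proves (i).

\medskip
\emph{Step 4: moments.} In this step, constants may also depend on $m$. By \eqref{Gamma}, we have $\Gamma(\Xf^m)w=\sum_kI_k^\eta(g_k)w$. Put $r_m=X^mw-\Gamma(\Xf^m)w$. Then $r_0=0$ and
\[
r_{m+1}=\Gamma(\Xf)r_m+\bigl(\Gamma(\Xf)\Gamma(\Xf^m)-\Gamma(\Xf^{m+1})\bigr)w+\bigl(X-\Gamma(\Xf)\bigr)X^mw .
\]
The first term has norm at most $C\|r_m\|$, by \eqref{Gbound}. Constant vectors are good for every set, so the second term has norm at most $C(\delta+\rho)$, by Lemmas \ref{le:mult} and \ref{le:factor}(a).

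For the third term, let $\cB$ be the union of the thin sets of the non-planar flattenings. By \eqref{Gbound} and \eqref{HS}, the operator $X$ has norm at most $\Lambda^C$ on the degrees involved. Repeated use of Lemma \ref{le:leak}(b) shows that $X^mw$ lies within $\Lambda^C\sqrt\beta$ of its projection onto the $\cB$-good vectors. Since $\|X^mw\|\le C+\|r_m\|$, formula \eqref{clprod} bounds the third term by $C\delta(1+\|r_m\|)+\Lambda^C\sqrt\beta$.

Induction on $m$ gives the first assertion of (ii). The second follows by taking expectations. \qed

\subsection{Proof of Corollary \ref{co:gauss}}

It suffices to bound the norm of \eqref{cross} by $v^2$. The inequality $S_iS_i^*\le\Delta_{b_i+1}\otimes1$ implies that $S_i=(\Delta_{b_i+1}^{1/2}\otimes1)\tilde S_i$ for some contraction $\tilde S_i$. So we only have to bound
\[
(\Delta_{b_1+1}^{1/2}\otimes1)(M\otimes U_\pi)(\Delta_{b_2+1}^{1/2}\otimes1).
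\]
Permutations that fix the letter $1$ commute with the two outer factors. We may therefore take $r=2$ and $\pi=(12)$.

Write $\Delta_{b_1+1}=\sum_\nu\theta_\nu\theta_\nu^*$ and $\Delta_{b_2+1}=\sum_{\nu'}\theta'_{\nu'}\theta_{\nu'}'^*$. Choose orthonormal bases of $E_{b_1}$ and $E_{b_2}$, indexed by $\alpha$ and $\alpha'$, and of $H$, indexed by $x$ or $y$. The norm in question is that of the matrix with entries
\[
\sum_{\alpha,\alpha'}\overline{\theta_\nu(\alpha,y)}\,M_{\alpha\alpha'}\,\theta'_{\nu'}(\alpha',x),
\]
whose columns are indexed by $(\nu',y)$ and whose rows are indexed by $(\nu,x)$. This matrix is the composition of three maps, each tensored with an identity:
\begin{itemize}
\item the map $y\to(\nu,\alpha)$ given by $\bar\theta$, of squared norm $\|\Tr_{E_{b_1}}\Delta_{b_1+1}\|$;
\item the map $\alpha\to\alpha'$ given by the transpose of $M$, which is a contraction;
\item the map $(\nu',\alpha')\to x$ given by $\theta'$, of squared norm $\|\Tr_{E_{b_2}}\Delta_{b_2+1}\|$.
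\end{itemize}
Its norm is thus at most $v^2$. \qed

\subsection{Proof of Corollary \ref{co:chain}}

By convexity, and by taking unions of thin sets, it suffices to treat the flattenings of one chain and the crossing contractions between two chains. We do so for an arbitrary contraction $M$.

\emph{Flattenings.} Apply the factors of \eqref{chain} from right to left. The factor $K_i$ introduces the variable $x_i$ if its label is $+$, and integrates out $x_{i+1}$ if its label is $-$. There are four cases.
\begin{itemize}
\item If it does both, it acts as the integral operator with kernel $K_i$.
\item If it only introduces $x_i$, its norm is at most $\sup_y\|K_i(\cdot,y)\|$.
\item If it only integrates out $x_{i+1}$, its norm is at most $\sup_x\|K_i(x,\cdot)\|$.
\item If it does neither, it acts as multiplication by $K_i$.
\end{itemize}
Each of these maps is a contraction. The factors $u'^*$ and $u$ are contractions too: they act either pointwise, or as $w\mapsto u'(\cdot)^*w$ and $h\mapsto\int uh\,d\mu$. So every flattening has norm at most one. This remains true when $u$ takes values in any Hilbert space.

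A flattening is non-planar exactly when the fourth case occurs for some $i$. Fix such an $i$, and let $\cB$ be the symmetrization of $\{|K_i|>\delta\}$, which is $2\beta$-thin. Split $K_i=K_i\one_{\cB^c}+K_i\one_\cB$. The first part contributes at most $\delta$ to the norm. By Lemma \ref{le:leak}(a), the second contributes at most $\Lambda^q\sqrt{2\beta}$ on good functions.

\emph{Crossing contractions.} Let $S$ be a planar flattening of \eqref{chain} with more than $b$ outputs. If $b=0$, put $A=\mathrm{id}$ and $\tilde u=u$. If $b\ge1$, put $\tilde u(x)=K_b(\cdot,x)$ and define the contraction $A:H\to E_b$ by
\[
(Ah)(x_1,\dots,x_b)=u(x_1)K_1(x_1,x_2)\cdots K_{b-1}(x_{b-1},x_b)h(x_b).
\]
Then $S=(A\otimes1)\tilde S$, where $\tilde S$ is a flattening of the remaining chain, which begins with $\tilde u(x_{b+1})$.

Do this for $S_1$ and $S_2$, and let $\Pi_i(x)$ be the projection onto $\C\tilde u_i(x)$. Both maps $\tilde u_i$ are spread. Hence all sections, in either variable, of
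\[
\{(x,y):\|\Pi_1(x)A_1^*MA_2\Pi_2(y)\|>\delta\}
\]
have measure at most $\beta$. We conclude by applying Lemma \ref{le:point} to the symmetrization of this set. \qed

\subsection{Proof of Theorem \ref{th:lift}}

\emph{Step 1: the free model.} We have $(uu^*)^2=uu^*$, and the integral of $uu^*$ against the uniform measure of mass $d$ is the identity. Hence lifting commutes with all arc and star contractions. If $F^m=\sum_kI_k^{\hat N}(g_k)$, it follows that $\Xf^m=\sum_kI_k^{\hat N}(g_k^\sharp)$. So $F$ and $\Xf$ have the same moments under faithful traces, and therefore the same spectrum.

\emph{Step 2: planarity.} Put $\Lambda=d\tau$, and let $\cB$ be the set of pairs with $|\langle u,u'\rangle|>d^{-1/4}$. For large $d$, its sections have measure
\[
d\tau(1-d^{-1/2})^{d-1}\le\beta:=e^{-\sqrt d/2},
\]
and $\rho\le d^{-1/4}$.

A flattening of $h_k^\sharp$ is the tensor product of a flattening of $h_k$ and a flattening of the kernel $u_1\langle u_1,u_2\rangle\cdots\langle u_{k-1},u_k\rangle u_k^*$. The first factor has norm at most one, by \eqref{HS}. The second kernel has the form \eqref{chain}, and its links define projections whose rows and columns have norm one. The preceding proof therefore shows that all flattenings are contractions, and that the non-planar ones are $(2d^{-1/4},\beta)$-negligible.

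For the crossing contractions, define isometries $A_b:L^2([0,\tau]^b)\otimes\C^d\to E_b$ by $A_b(g\otimes w)=g^\sharp w$. A planar flattening with more than $b$ outputs factors through $A_b$ as in Lemma \ref{le:point}, with $\Pi(t,u)=1\otimes uu^*$. The remaining kernel is bounded by one, because $\|h_k\|_{\rm mix}\le1$.

The unitary group of $\C^d$ acts on $\cF$ by $(W\cdot\xi)(t,u)=W\xi(t,W^*u)$. This action commutes with $\Xf$ and with the $P_k$, hence with $\fA$. Moreover, $A_b$ intertwines it with $1\otimes W$. By Schur's lemma, each contraction $M\in P_{b_1}\fA P_{b_2}$ satisfies $A_{b_1}^*MA_{b_2}=M_0\otimes\mathrm{id}$ for some contraction $M_0$. Thus
\[
\|\Pi(t,u)A_{b_1}^*MA_{b_2}\Pi(t',u')\|\le|\langle u,u'\rangle| .
\]
By Lemma \ref{le:point}, the lifted family is $(2d^{-1/4},\beta)$-planar.

\emph{Step 3: conclusion.} Assertion (i) follows from Theorem \ref{th:main}(i) with $\eps=d^{-c}$, for $c$ small enough. Theorem \ref{th:main}(ii) gives
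\[
\E\Bigl|\tr X^m-\sum_kI_k^\eta(\tr g_k^\sharp)\Bigr|^2\le C(q,m)\,d^{-1/2}.
\]
The term $k=0$ of the sum is $\varphi(F^m)$. For $k\ge1$, the matrix $g_k^\sharp$ has rank at most one, so
\[
\E|I_k^\eta(\tr g_k^\sharp)|^2\le\frac{k!}{d^2}\int\|g_k^\sharp\|_{\rm HS}^2\,d\mu^k=\frac{k!}{d}\|g_k\|^2 .
\]
Since $k\le qm$ and $\sum_k\|g_k\|^2=\varphi(F^{2m})\le L^{2m}$, assertion (ii) follows. \qed

\section{Auxiliary lemmas}\label{s:aux}

In an operator $S\otimes1_e$, where $S$ is a flattening, we call \emph{passive} the variables labelled $0$ and the $e$ added variables.

\begin{lemma}\label{le:leak}
Let $\cB$ be $\beta$-thin.
\begin{enumerate}
\item[(a)] Let $S$ be a flattening of an operator-valued kernel in at most $q$ variables, bounded by $\Lambda$. Multiply the kernel of $S\otimes1_e$ by $\one_\cB(x,y)$, where $x,y$ are two of its variables. If both are passive, the resulting operator vanishes on $\cB$-good functions. Otherwise, its norm is at most $\rho$.
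\item[(b)] Let $\psi$ be $\cB$-good and of degree at most $n$, where $n\ge2$. Then $X\psi$ lies within $n^C\rho\|\psi\|$ of the space of $\cB$-good vectors.
\end{enumerate}
\end{lemma}

\begin{proof}
Passive variables are inputs, which proves the first claim of (a). If $x$ is not passive, apply \eqref{HS} and integrate over $x$ first. The squared norm is at most $\Lambda^2\cdot\beta\cdot\Lambda^{q-1}\le\rho^2$.

For (b), note that the projection onto good vectors multiplies each kernel by a symmetric indicator function. It therefore commutes with symmetrization. Apply (a) to every pair of variables of $(S\otimes1)\psi_m$ in \eqref{Gamma}, and sum over the pairs and over the flattenings in \eqref{clprod}.
\end{proof}

\begin{lemma}\label{le:mult}
Let $f$ be $(\delta,\beta)$-planar, and let $V_1,V_2$ be $(\omega,N)$-anchored operators of depth $p$. There is a $CN^2\beta$-thin set $\cB$ such that
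\[
\bigl\|\bigl(\Gamma(V_1)^*\Gamma(V_2)-\Gamma(V_1^*V_2)\bigr)\psi\bigr\|\le n^C\omega^2(\delta+\rho)\|\psi\|
\]
for every $n\ge2$ and every $\cB$-good $\psi$ of degree at most $n$. Here $C$ depends only on $q$ and $p$.
\end{lemma}

\begin{proof}
We may treat one pair of components $V_i:E_{k_i}\to E_{j_i}$ at a time. By \eqref{wick}, the difference is a sum over the non-nested matchings. Fix such a matching, and let $a+1$ be the least index $i$ for which it does not contain $(i,i)$. Then $a<j_1\wedge j_2$, and the associated permutation operator is $\mathrm{id}_{E_a}\otimes U_\pi$ with $\pi(1)\ne1$.

Expand $V_1$ and $V_2$ as in \eqref{anch}, for this value of $a$. The argument of $\Gamma$ in \eqref{wick} becomes a linear combination of at most $N^2$ operators
\[
(F_1\otimes1)^*\,W\,(F_2\otimes1),\qquad W=(S_1\otimes1)^*(M_1^*M_2\otimes U_\pi)(S_2\otimes1),
\]
with coefficients of total modulus at most $\omega^2$.

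Each $W$ is a crossing contraction. It has norm at most one, and the number of its variables is bounded in terms of $q$ and $p$. Let $\cB_W$ be its thin set. If $\xi$ is $\cB_W$-good, the regularity of $F_2$ shows that $(F_2\otimes1)\xi$ lies within $C\rho\|\xi\|$ of its projection onto the $\cB_W$-good functions. Hence
\[
\|W(F_2\otimes1)\xi\|\le(\delta+C\rho)\|\xi\| .
\]
Let $\cB$ be the union of all the sets $\cB_W$, and apply \eqref{Gbound} to good vectors.
\end{proof}

\begin{lemma}\label{le:factor}
Suppose that the planar flattenings of $f$ have norm at most one.
\begin{enumerate}
\item[(a)] The operator $\Xf^m$ is $(C',C')$-anchored, with $C'$ depending only on $q$ and $m$.
\item[(b)] Let $0<\gamma\le\frac12$ and $0<\delta\le1$. Let $p$ be a real polynomial of degree at most two, with coefficients bounded by $(L+2)^2$, such that $p\ge\gamma$ on $\spec(\Xf)$. Then there is a $(\gamma^{-C},\gamma^{-C}\delta^{-1})$-anchored operator $Y$ of depth $2q$ such that $\|p(\Xf)-Y^*Y\|\le C\delta$.
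\end{enumerate}
\end{lemma}

\begin{proof}
We prove (b) first.

\emph{Step 1: the factorization.} The operator $T=p(\Xf)$ has depth $2q$, and $\gamma\le T\le C_0$ with $C_0=C_0(q)$. Let $G_j$ be the inverse of $Q_jTQ_j$ on $Q_j\cF$, extended by zero. Let $R_j=P_jG_jP_j$. As an operator on $E_j$, it has spectrum in $J=[1/C_0,1/\gamma]$. Block inversion gives
\[
G_j-G_{j+1}=G_jP_jR_j^{-1}P_jG_j .
\]
Since $G_0=T^{-1}$ and $G_j\to0$ strongly, we obtain
\begin{equation}\label{chol}
T=\sum_{j\ge0}TG_jP_jR_j^{-1}P_jG_jT .
\end{equation}

Write $x^{-1/2}$ as a Cauchy integral over the curve at distance $1/(2C_0)$ from $J$. A Riemann sum with at most $C\gamma^{-3}\delta^{-1}$ terms gives a function
\[
\chi(x)=\sum_\nu\frac{c_\nu}{\zeta_\nu-x}\qquad\text{with}\qquad\sum_\nu|c_\nu|\le\frac C\gamma,\qquad\sup_{x\in J}\bigl|x|\chi(x)|^2-1\bigr|\le\delta .
\]
Define $Y$ by its rows
\[
Y_j=\chi(R_j)P_jG_jT .
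\]
By \eqref{chol}, we have $(1-\delta)T\le Y^*Y\le(1+\delta)T$.

The row $Y_j$ vanishes on $Q_{j+1}\cF$, since $G_jTQ_j=Q_j$. If $j>2q$, then $Q_jT=(Q_{j-1}T)\otimes1_1$, because $T$ has depth $2q$. For such $j$ we therefore have $G_j=G_{j-1}\otimes1_1$ and $Y_j=Y_{j-1}\otimes1_1$. It follows that $Y$ is local of depth $2q$, with components given by \eqref{comp}.

\emph{Step 2: differences of rows.} Let $a<j\le2q$. Then
\[
Y_j-Y_{j-1}\otimes1_1=(Y_j-Y_a\otimes1_{j-a})-(Y_{j-1}-Y_a\otimes1_{j-1-a})\otimes1_1 .
\]
The form \eqref{anch} is preserved under tensoring with $1_1$. So it suffices to represent $(Y_j-Y_a\otimes1_s)P_k$, where $s=j-a\ge1$.

Put $\Xf'=\Xf\otimes1_s$, and define $T'$, $G_j'$, $R_j'$ and $Y_j'$ from $\Xf'$ by the formulas of Step 1. Then $G_j'=G_a\otimes1_s$, $R_j'=R_a\otimes1_s$ and $Y_j'=Y_a\otimes1_s$. We expand $Y_j-Y_j'$ by repeated use of the identities
\begin{gather*}
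AB-A'B'=(A-A')B+A'(B-B'),\qquad G_j-G_j'=-G_j'(T-T')G_j,\\
(\zeta-R_j)^{-1}-(\zeta-R_j')^{-1}=(\zeta-R_j')^{-1}(R_j-R_j')(\zeta-R_j)^{-1}.
\end{gather*}
In each of them, primed factors stand to the left of the difference and unprimed factors stand to its right. For each $\nu$, we thus obtain a bounded number of terms
\begin{equation}\label{term}
P_j\Phi'\,(\Xf-\Xf')\,\Psi,
\end{equation}
with coefficients bounded by $C|c_\nu|$. Here $\Psi$ is a product of a bounded number of factors among
\begin{equation}\label{factors}
\Xf,\qquad P_j,\qquad G_j,\qquad(\zeta_\nu-R_j)^{-1}P_j ,
\end{equation}
and $\Phi'$ is such a product of primed factors. Both have norm at most $\gamma^{-C}$. Moreover, $P_j\Phi'=(P_a\Phi)\otimes1_s$, where $\Phi\in\fA$ is the corresponding unprimed product with $j$ replaced by $a$.

By \eqref{freeprod},
\[
\Xf-\Xf'=\sum_{S\text{ planar}}\ \sum_{e=0}^{s-1}S\otimes1_e .
\]
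Suppose that $S:E_l\to E_i$, and put $b=i+e-s$, so that $b<i$. If $b<0$, then $S\otimes1_e$ contributes nothing to \eqref{term}. Otherwise, its contribution on $E_k$ is
\[
(P_a\Phi P_b\otimes1_s)\,(S\otimes1_e)\,P_{l+e}\Psi P_k .
\]
Up to a factor $\gamma^{-C}$, this has the form \eqref{anch}, provided that $\gamma^CP_{l+e}\Psi P_k$ is regular.

\emph{Step 3: regularity.} Fix $e\ge0$, a $\beta$-thin set $\cB$, and two distinct positions counted \emph{from the right}. On each space $E_m\otimes H^{\otimes e}$, let $B$ be multiplication by $\one_\cB$ evaluated at the variables in these positions. Set $B=0$ if one of the positions does not exist. Then $B$ commutes with all the $P_m\otimes1_e$.

Let $S$ be a planar flattening. The passive variables of $S\otimes1$ are the rightmost ones, and they occupy the same positions in the input and in the output. If both chosen positions are passive, then $B$ commutes with $S\otimes1$. If not, each of $B(S\otimes1)$ and $(S\otimes1)B$ is either zero or has norm at most $\rho$, by Lemma \ref{le:leak}(a). Therefore
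\[
\|[B,\Xf\otimes1_e]\|\le C\rho .
\]
Apply the Leibniz rule and the identity $[B,A^{-1}]=-A^{-1}[B,A]A^{-1}$ to the factors \eqref{factors}. This gives $\|[B,\Psi\otimes1_e]\|\le\gamma^{-C}\rho$. If $\xi$ is $\cB$-good, then $B\xi=0$, and so
\[
\|B(\Psi\otimes1_e)\xi\|\le\gamma^{-C}\rho\|\xi\| .
\]
This is the required regularity, and (b) is proved.

For (a), apply Steps 2 and 3 to the rows $P_j\Xf^m$, using
\[
\Xf^m-(\Xf')^m=\sum_{i=0}^{m-1}(\Xf')^i(\Xf-\Xf')\Xf^{m-1-i}.\qedhere
\]
\end{proof}

\begin{lemma}\label{le:point}
Consider an operator of the form \eqref{cross}, where $M:E_{b_2}\to E_{b_1}$ is any contraction. For $i=1,2$, suppose that $S_i=(A_i\otimes1)\tilde S_i$, where $A_i$ is a contraction from a Hilbert space $\mathfrak h_i$ to $E_{b_i}$. Suppose that $\tilde S_i$ is a planar flattening, of norm at most one, of a kernel whose values are contractions from $\C^d$ to $\mathfrak h_i$. Suppose also that, when the first variable of this kernel equals $x$, its range lies in that of a projection $\Pi_i(x)$. If
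\[
\|\Pi_1(x)A_1^*MA_2\Pi_2(y)\|\le\delta
\]
outside a $\beta$-thin set $\cB$, then the operator \eqref{cross} is $(\delta+\rho,\beta)$-negligible.
\end{lemma}

\begin{proof}
Let $\xi_1,\xi_2$ be unit vectors, with $\xi_2$ being $\cB$-good, and put $\Phi_i=(\tilde S_i\otimes1)\xi_i$. The corresponding matrix element of \eqref{cross} is
\[
\int\bigl\langle\Phi_1(x_1,\dots,x_r),\ \Pi_1(x_1)A_1^*MA_2\Pi_2(x_{\pi(1)})\,\Phi_2(x_{\pi(1)},\dots,x_{\pi(r)})\bigr\rangle\,d\mu^r .
\]
The region where $(x_1,x_{\pi(1)})\notin\cB$ contributes at most $\delta$. Since $\pi(1)\ne1$, the complementary region constrains two distinct variables of $\Phi_2$ to form a pair in $\cB$. By Lemma \ref{le:leak}(a), it contributes at most $\rho$.
\end{proof}

\end{document}
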